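\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\title{A short proof of a mixed relaxed singular maximum principle
for SDEs with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short proof of Andersson's maximum principle for
relaxed and singular control of a planar SDE whose first component is
linear with unbounded random coefficients. One weighted perturbation and
one $L^2$ estimate yield all three optimality conditions, without
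variational equations. We assume that the integrating factor of the linear
drift is square integrable along the optimal control. The original proof
uses a stronger bound, which it attributes to its printed assumptions. We
show by counterexample that those assumptions alone do not suffice.
\end{abstract}

\section{Introduction}

The aim of this paper is to simplify the proof of the relaxed maximum
principle of Andersson \cite[Theorem 4.2]{A}. It concerns a state
$z=(x,y)$ steered by a measure-valued control $\mu$ and a nondecreasing
control $\xi$,
\[
\mathrm dz_t=b(t,z_t,\mu_t)\dd t+\sigma(t,z_t,\mu_t)\dd B_t+G_t\dd\xi_t ,
\]
where the equation for $x$ is linear with random coefficients and the
equation for $y$ is nonlinear. In the motivating example, $x$ and $y$ are
holdings in bonds and in a stock, $\mu$ distributes the bonds over
maturities, and $\xi$ records transfers. The growth rate $\phi$ of $x$
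contains the short rate, and so need not be bounded.

The principle says that an optimal $\mu$ maximizes the Hamiltonian $H$,
that the marginal cost $\Lambda^i$ of each component $\xi^i$ is
nonnegative, and that $\xi^i$ grows only where $\Lambda^i=0$. The proof in
\cite{A} differentiates the cost $J$ in every admissible direction. This
takes five lemmas and three variational processes, and leads to an integral
inequality. Several steps, including the passage to pointwise conditions,
are referred to \cite{BDM,CH,Peng}.

We use a single direction for each action $u$. We move $\mu$ towards
$\delta_u$ where this raises $H$, add to $\xi^i$ where $\Lambda^i<0$, and
reduce $\mathrm d\xi^i$ where $\Lambda^i>0$, all at a rate $\theta w_t$.
It\^o's formula shows that $J$ changes by
\[
-\theta\,\E\int_0^T w_t\Big[\big(H_t(z_t,u)-H_t(z_t,\mu_t)\big)^+\dd t
+\sum_i(\Lambda^i_t)^-\dd t+\sum_i(\Lambda^i_t)^+\dd\xi^i_t\Big]+o(\theta).
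\]
At an optimum the three terms must vanish, and this is the principle. Any
strictly positive weight $w$ gives the same conclusion, so we choose $w$
small enough to absorb the unbounded coefficients. Apart from basic
stochastic calculus, we need only the solvability of Lipschitz forward and
backward SDEs.

One hypothesis of \cite{A} has to be corrected. Put
$R_t=\exp\int_0^t\phi_s(\mu_s)\dd s$. The argument in \cite{A} rests on the
claim, made in the proof of its Lemma 4.1, that its assumption (A.3) gives
$\sup_tR_t$ and $\sup_tR_t^{-1}$ moments of all orders. This does not
follow, and with (A.3) read literally the principle is false
(Proposition \ref{counter}). Our Theorem \ref{main} assumes only
$\E[R_T^2+\int_0^TR_t^2\dd t]<\infty$, for the optimal control alone. It
therefore contains the full theorem of \cite{A} under every reading of
(A.3) that provides the bound used there. The other result of \cite{A}, on
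existence of optimal controls, is not needed and is not reproved; see
Remark \ref{exist}.

The maximum principle for singular controls is due to Cadenillas and
Haussmann \cite{CH}. It was combined with Peng's second order principle
\cite{Peng} in \cite{BM}, and extended to relaxed controls in \cite{BDM}.
Bahlali \cite{B} treats a controlled diffusion coefficient by convex
perturbation, for coefficients with bounded derivatives. These extensions,
like the recent work \cite{HLT}, rely on variational equations.

Several of our ingredients are known. The convex perturbation and the
factor $R$ are used in \cite{A}. Testing on the set where a condition fails
is the usual way to pass from integral to pointwise conditions, as in
\cite{CH}. Writing a cost increment in terms of the Hamiltonian goes back
to Rozonoer \cite{Ro} and is standard in sufficiency proofs. The closest
computation we know is that of Kerimkulov, \v{S}i\v{s}ka and Szpruch
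\cite[Lemma 2.3]{KSS}, who assume bounded first and second derivatives and
have no singular control. What we add is to choose the weighted descent
direction before making any estimate.

Section 2 states the problem and Section 3 contains the whole proof.
Section 4 gives the counterexamples, and Section 5 returns to the
investment problem.

\section{Formulation of the problem}

Let $B$ be a $d$-dimensional Brownian motion on $[0,T]$ with augmented
natural filtration $(\mathcal F_t)$, and let $U\subset\RR^d$ be compact.
For a finite signed measure $q$ on $U$ we write
$f(q)=\int_Uf(u)\,q(\mathrm du)$. A dot denotes the Euclidean product of
vectors or matrices, and $X^*=\sup_{t\le T}|X_t|$.

A \emph{control} is a pair $(\mu,\xi)$. Here $\mu$ is progressively
measurable with values in the set $\mathcal P(U)$ of probability measures
on $U$. The process $\xi$ is $\RR^d$-valued, adapted, left continuous and
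componentwise nondecreasing, $\xi_0=0$, and $\xi_T$ has moments of all
orders. Integrals $\int_0^t$ against $\mathrm d\xi$ are taken over $[0,t)$.
The state $z=(x,y)$ starts at a given point of $\RR^2$ and solves
\begin{equation}\label{state}
\begin{aligned}
\mathrm dx_t&=b^x(t,x_t,\mu_t)\dd t+\sigma^x(t,x_t,\mu_t)\dd B_t
  +G^x_t\dd\xi_t,\\
\mathrm dy_t&=b^y(t,y_t)\dd t+\sigma^y(t,y_t)\dd B_t+G^y_t\dd\xi_t,
\end{aligned}
\end{equation}
where
\[
b^x(t,x,u)=\upsilon_t(u)+\phi_t(u)x,\qquad
\sigma^x(t,x,u)=\chi_t(u)+\psi_t(u)x .
\]
We stack the two rows into $b\in\RR^2$ and $\sigma,G\in\RR^{2\times d}$. A
control is \emph{optimal} if it minimizes $J=\E\,\mathcal C$, where
\[
\mathcal C(\mu,\xi)=\int_0^Th(t,z_t,\mu_t)\dd t
+\int_0^Tk_t\cdot\mathrm d\xi_t+g(z_T).
\]
The processes $\upsilon,\phi,\chi,\psi$ are adapted. All other data are
deterministic and Borel. With the numbering of \cite{A}, we assume:
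\begin{itemize}
\item[(A.1)] $\upsilon,\phi,\chi,\psi$ are continuous in $(t,u)$.
\item[(A.2)] $\psi$ is bounded.
\item[(A.5)] $b^y,\sigma^y$ are $C^1$ in $y$ with bounded derivatives, and
$G$ is continuous.
\item[(A.6)] $g,h$ are bounded and $C^1$ in $z$ with bounded gradients, $h$
is continuous in $u$, and $k$ is continuous.
\end{itemize}
For \eqref{state} to make sense it is understood that $b^y(\cdot,0)\in L^1$
and $\sigma^y(\cdot,0)\in L^2$. The Lipschitz constants in \eqref{state}
are bounded along each path, so by localization every control has a unique
state, which is left continuous with right limits.

In \cite{A} it is also required that $G$ be positive, that $\nabla g$ and
$\nabla h$ be Lipschitz, and that
\begin{itemize}
\item[(A.3)] $\sup_{u\in U}\E\exp\big(r\int_0^T\phi_t(u)\dd t\big)<\infty$
for all real $r$;
\item[(A.4)] $\sup_{u\in U}\E\int_0^T(|\upsilon_t(u)|^r+|\chi_t(u)|^r)\dd t
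<\infty$ for all $r\ge1$.
\end{itemize}
We use none of these. We ask instead that the optimal control satisfy
\begin{equation}\label{R}
\E\Big[R_T^2+\int_0^TR_t^2\dd t\Big]<\infty,\qquad
R_t=\exp\int_0^t\phi_s(\mu_s)\dd s .
\end{equation}

\section{A relaxed maximum principle}

Throughout this section (A.1), (A.2), (A.5) and (A.6) hold, and $(\mu,\xi)$
is a control satisfying \eqref{R}, with state $z$. We put
$D_t=\operatorname{diag}(R_t,1)$.

\subsection{Adjoint equations}

The Hamiltonian, and the equation for the adjoint processes
$p=(p^x,p^y)\in\RR^2$ and $P=(P^x,P^y)\in\RR^{2\times d}$, are
\begin{gather}
H_t(z,u)=-p_t\cdot b(t,z,u)-P_t\cdot\sigma(t,z,u)-h(t,z,u),\notag\\
\mathrm dp_t=\nabla H_t(z_t,\mu_t)\dd t+P_t\dd B_t,\qquad
p_T=\nabla g(z_T).\label{adj}
\end{gather}
Gradients are taken in $z$, so that
\begin{equation}\label{grad}
-\nabla H=\big(\phi\,p^x+\psi\cdot P^x+h_x,\ \
b^y_y\,p^y+\sigma^y_y\cdot P^y+h_y\big).
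\end{equation}
These are the adjoint equations of \cite{A}. The Hamiltonian there omits
the terms in $b^y$ and $\sigma^y$, which do not depend on $u$ and so do not
affect the maximum condition.

We recall the theorem of Pardoux and Peng \cite{PP}. Let $f(t,\pi,\Pi)$ be
progressively measurable and uniformly Lipschitz in $(\pi,\Pi)$, with
$\E\int_0^T|f(t,0,0)|^2\dd t<\infty$. Then for each terminal value in
$L^2(\mathcal F_T)$, the equation
$\mathrm d\pi=f(t,\pi,\Pi)\dd t+\Pi\dd B$ has exactly one adapted solution
with $\E[(\pi^*)^2+\int_0^T|\Pi|^2\dd t]<\infty$.

This applies to $(\pi,\Pi)=(Dp,DP)$. Indeed, the second row of \eqref{adj}
has bounded coefficients, and the first becomes
\[
\mathrm d\pi^x=-\big(\psi(\mu)\cdot\Pi^x+Rh_x\big)\dd t+\Pi^x\dd B,\qquad
\pi^x_T=R_T\,g_x(z_T),
\]
whose data are square integrable by \eqref{R}. Hence \eqref{adj} has a
unique solution with
\begin{equation}\label{adjL2}
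\E\Big[\big((Dp)^*\big)^2+\int_0^T|D_tP_t|^2\dd t\Big]<\infty .
\end{equation}
The marginal cost of the singular control is the continuous process
\[
\Lambda_t=k_t+G_t^\top p_t,\qquad\text{that is,}\qquad
\Lambda^i_t=k^i_t+G^{x,i}_tp^x_t+G^{y,i}_tp^y_t .
\]

\subsection{Preliminary results}

Fix $u\in U$ and let $\gamma_t=H_t(z_t,u)-H_t(z_t,\mu_t)$. Define the
weight
\[
w_t=\frac{\min(1,R_t)}{M_t\,(1+|x_t|)}\in(0,1],\qquad
M_t=1+\max_U\big(|\upsilon_t|+|\phi_t|+|\chi_t|+|\psi_t|\big),
\]
and the direction
\[
\nu_t=w_t\one_{\{\gamma_t>0\}}(\delta_u-\mu_t),\qquad
\zeta^i_t=\int_0^tw_s\big(\one_{\{\Lambda^i_s<0\}}\dd s
-\one_{\{\Lambda^i_s>0\}}\dd\xi^i_s\big).
\]
For $\theta\in\{1,\frac12,\frac13,\dots\}$ put $\mu^\theta=\mu+\theta\nu$
and $\xi^\theta=\xi+\theta\zeta$. This is a control: since $\theta w\le1$,
the measure $\mu^\theta_t$ is a convex combination of $\mu_t$ and
$\delta_u$, and $0\le\mathrm d\xi^{\theta,i}\le\mathrm d\xi^i+\mathrm dt$.
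Let $z^\theta$ be its state, and write
\[
\Delta=z^\theta-z,\qquad V=D^{-1}\Delta,\qquad
\widehat f_t=f(t,z^\theta_t,\mu^\theta_t)-f(t,z_t,\mu_t)
\quad(f=b,\sigma,h,H).
\]
Constants $C$ do not depend on $\theta$.

\begin{lem}\label{est}
We have $|D_t^{-1}\widehat\sigma_t|\le C(\theta+|V_t|)$ and
$\E(V^*)^2\le C\theta^2$.
\end{lem}

\begin{proof}
By the product rule,
$\mathrm dV=\alpha\dd t+\beta\dd B+\theta D^{-1}G\dd\zeta$ with
$\beta=D^{-1}\widehat\sigma$ and
\[
\alpha^x=\theta R^{-1}b^x(t,x^\theta,\nu),\qquad
\beta^x=\psi(\mu)V^x+\theta R^{-1}\sigma^x(t,x^\theta,\nu),\qquad
\alpha^y=\widehat b^{\,y},\qquad\beta^y=\widehat\sigma^{\,y}.
\]
Since $x^\theta=x+RV^x$, the choice of $w$ gives
\[
R^{-1}\big(|b^x(t,x^\theta,\nu)|+|\sigma^x(t,x^\theta,\nu)|\big)
\le2R^{-1}wM\big(1+|x|+R|V^x|\big)\le2(1+|V^x|).
\]
With (A.2) and (A.5) we get $|\alpha|+|\beta|\le C(\theta+|V|)$. Since
$w\le\min(1,R)$, the process $\int D^{-1}G\dd\zeta$ is bounded by
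$C(1+|\xi_T|)$.

Let $\tau_n=\inf\{t:|V_t|>n\}\wedge T$ and
$F(t)=\E\sup_{s\le t\wedge\tau_n}|V_s|^2$. By left continuity $F\le n^2$,
and Doob's inequality gives $F(t)\le C\theta^2+C\int_0^tF(s)\dd s$ with $C$
independent of $n$. Apply Gronwall's lemma and let $n\to\infty$.
\end{proof}

\begin{lem}\label{descent}
The nonnegative random variable
\[
\Gamma=\int_0^Tw_t\Big[\gamma_t^+\dd t+\sum_i(\Lambda^i_t)^-\dd t
+\sum_i(\Lambda^i_t)^+\dd\xi^i_t\Big]
\]
is integrable, and
$J(\mu^\theta,\xi^\theta)-J(\mu,\xi)=-\theta\,\E\Gamma+o(\theta)$ as
$\theta\to0$.
\end{lem}

\begin{proof}
As $p$ is continuous and $\Delta_0=0$, It\^o's formula for $p\cdot\Delta$
reads
\[
\nabla g(z_T)\cdot\Delta_T
=\int_0^T\big[\nabla H_t(z_t,\mu_t)\cdot\Delta_t+p_t\cdot\widehat b_t
+P_t\cdot\widehat\sigma_t\big]\dd t
+\theta\int_0^Tp_t\cdot G_t\dd\zeta_t+N_T,
\]
where $N=\int(\Delta^\top P+p^\top\widehat\sigma)\dd B$. Because
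$p\cdot\widehat b+P\cdot\widehat\sigma+\widehat h=-\widehat H$, it follows
that
\begin{align*}
\mathcal C(\mu^\theta,\xi^\theta)-\mathcal C(\mu,\xi)
={}&g(z^\theta_T)-g(z_T)-\nabla g(z_T)\cdot\Delta_T\\
&-\int_0^T\big[\widehat H_t-\nabla H_t(z_t,\mu_t)\cdot\Delta_t\big]\dd t
+\theta\int_0^T\Lambda_t\cdot\mathrm d\zeta_t+N_T .
\end{align*}
By the definitions of $\nu$ and $\zeta$,
\[
\widehat H_t=\theta w_t\gamma_t^+
+H_t(z^\theta_t,\mu^\theta_t)-H_t(z_t,\mu^\theta_t),\qquad
\Lambda^i\dd\zeta^i=-w\big[(\Lambda^i)^-\dd t+(\Lambda^i)^+\dd\xi^i\big].
\]
Substituting, and using $\Delta=DV$, we obtain the exact identity
\begin{equation}\label{identity}
\mathcal C(\mu^\theta,\xi^\theta)-\mathcal C(\mu,\xi)
=-\theta\Gamma+N_T+e\cdot V_T-\int_0^T\varepsilon_t\cdot V_t\dd t,
\end{equation}
where
\begin{align*}
e&=D_T\int_0^1\big[\nabla g(z_T+s\Delta_T)-\nabla g(z_T)\big]\dd s,\\
\varepsilon_t&=D_t\int_0^1\big[\nabla H_t(z_t+s\Delta_t,\mu^\theta_t)
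-\nabla H_t(z_t,\mu_t)\big]\dd s .
\end{align*}

We take expectations in \eqref{identity}. First,
\[
\langle N\rangle_T^{1/2}\le V^*\Big(\int_0^T|DP|^2\dd t\Big)^{1/2}
+(Dp)^*\Big(\int_0^T|D^{-1}\widehat\sigma|^2\dd t\Big)^{1/2},
\]
and all four factors are in $L^2$ by \eqref{adjL2} and Lemma \ref{est}. By
the Burkholder--Davis--Gundy inequality $N$ is a martingale, so $\E N_T=0$.

Next, the only unbounded coefficient in \eqref{grad} is $\phi$. It enters
$\varepsilon$ through $\phi(\mu^\theta)-\phi(\mu)=\theta\phi(\nu)$, and
$|\phi(\nu)|\le2wM\le2$. Hence
\[
|e|\le C(1+R_T),\qquad
|\varepsilon_t|\le C\big(1+R_t+|D_tp_t|+|D_tP_t|\big).
\]
These bounds are square integrable by \eqref{R} and \eqref{adjL2}. As
$\sum_\theta\theta^2<\infty$, Lemma \ref{est} gives $V^*\to0$ a.s. Since
$\nabla g$ and $\nabla H_t$ are continuous in $z$, and $\nabla H_t$ is
linear in the measure, $e$ and $\varepsilon$ tend to zero pointwise. By
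dominated convergence they do so in $L^2(\PP)$ and
$L^2(\mathrm dt\otimes\PP)$ respectively. By the Cauchy--Schwarz inequality
and Lemma \ref{est}, the last two terms of \eqref{identity} are $o(\theta)$
in $L^1$. The left side is integrable, hence so is $\Gamma$, and the lemma
follows.
\end{proof}

\subsection{Necessary optimality conditions}

\begin{theo}[The relaxed maximum principle]\label{main}
Assume \textup{(A.1), (A.2), (A.5), (A.6)}. Let $(\mu,\xi)$ be an optimal
control satisfying \eqref{R}, and let $(p,P)$ be the solution of
\eqref{adj} satisfying \eqref{adjL2}. Then, almost surely,
\begin{gather}
H_t(z_t,\mu_t)=\max_{q\in\mathcal P(U)}H_t(z_t,q)
\quad\text{for a.e.\ }t,\label{m1}\\
\Lambda^i_t\ge0\quad\text{for all }t\in[0,T]\text{ and all }i,\label{m2}\\
\sum_{i=1}^d\int_0^T\one_{\{\Lambda^i_t>0\}}\dd\xi^i_t=0.\label{m3}
\end{gather}
\end{theo}

\begin{proof}
Optimality and Lemma \ref{descent} give $\E\Gamma\le0$, so $\Gamma=0$ a.s.
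Recall that $w>0$. The third term of $\Gamma$ gives \eqref{m3}. The second
gives \eqref{m2}, because $\Lambda$ is continuous. The first gives
$H_t(z_t,u)\le H_t(z_t,\mu_t)$ outside a $\mathrm dt\otimes\PP$-null set.
One null set serves for all $u$ in a countable dense subset of $U$, and
then for all $u\in U$ by continuity. Integration against $q$ gives
\eqref{m1}.
\end{proof}

\begin{remark}
The integral form \cite[Theorem 4.1]{A} follows, and holds even pathwise.
For any control $(q,\eta)$, conditions \eqref{m1}--\eqref{m3} give
\[
\int_0^T\Lambda_t\cdot\mathrm d(\eta-\xi)_t
+\int_0^T\big[H_t(z_t,\mu_t)-H_t(z_t,q_t)\big]\dd t\ge0 .
\]
\end{remark}

\begin{remark}
In \cite{A} the probability space is part of the control. A control that is
optimal in that sense is optimal on its own space, which is all we used. We
needed the Brownian filtration only to solve \eqref{adj}, as does \cite{A}.
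The proof is valid for any filtration satisfying the usual conditions for
which $B$ is a Brownian motion and \eqref{adj} has a solution satisfying
\eqref{adjL2}. Under the moment bounds used in \cite{A}, the adjoint
processes constructed there satisfy \eqref{adjL2}, so they coincide with
ours.
\end{remark}

\section{The integrability assumption}

This section is not part of the proof. It shows that (A.3) cannot take the
place of \eqref{R}, for two separate reasons: it involves only the terminal
time, and only constant controls.

\begin{prop}\label{counter}
There are data satisfying \textup{(A.1)--(A.6)} as printed in \cite{A}, and
an optimal control, for which the adjoint processes constructed in \cite{A}
vanish and \eqref{m1} fails. One can arrange in addition either of the
following:
\begin{itemize}
\item[(a)] $\int_0^T\phi_t(q_t)\dd t=0$ for every control $(q,\eta)$;
\item[(b)] \textup{(A.3)} holds with $|\phi|$ in place of $\phi$.
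\end{itemize}
\end{prop}

\begin{proof}
Take $d=1$, $T=5$, $U=[0,1]$, $z_0=0$, $G^x=G^y=k=1$ and
$\chi=\psi=b^y=\sigma^y=g=0$. Let $\rho$ be a continuous probability
density on $\RR$ supported in $[0,1]$, and let
\[
h(t,z,u)=\frac{x^2}{1+x^2}-\frac12\rho(t)u .
\]
Let $S,S'$ be independent uniform variables on $(0,1)$ that are functions
of the increments of $B$ on $[1,2]$. Put $L=-2\log S$ and
$\ell(u)=(1-e^{L^2}|u-S'|)^+$. In the two cases take
\begin{align*}
\text{(a)}\quad&\upsilon_t(u)=\rho(t)u,
&&\phi_t(u)=L\big(\rho(t-2)-\rho(t-4)\big);\\
\text{(b)}\quad&\upsilon_t(u)=\rho(t)u+2\rho(t-2)(1-\ell(u)),
&&\phi_t(u)=L\rho(t-2)\ell(u).
\end{align*}
In case (a), $\phi$ does not depend on $u$ and has integral zero. In case
(b), $\phi\ge0$ and $\PP(\ell(u)>0\mid L)\le2e^{-L^2}$, so
\[
\E\exp\Big(r\int_0^T\phi_t(u)\dd t\Big)
\le1+2\,\E e^{|r|L-L^2}\le1+2e^{r^2/4}.
\]
Thus (A.3) holds in both cases. The other assumptions are immediate.

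For any control $(q,\eta)$ let
$m=\int_0^1\rho(t)\int_Uu\,q_t(\mathrm du)\dd t\in[0,1]$. Put $\kappa=1$ in
case (a) and $\kappa=\int_2^3\rho(t-2)\ell(q_t)\dd t\in[0,1]$ in case (b).
Variation of constants gives
\[
x_t\ge me^{\kappa L}+2(1-\kappa),\qquad3\le t\le4 .
\]
If $\kappa<\frac12$ the second term exceeds $1$. Otherwise the first is at
least $m/S$. Hence $x\ge1$ on $[3,4]$ whenever $S\le m$. Since $S$ is
independent of $\mathcal F_1$, and so of $m$,
\[
J(q,\eta)\ge\tfrac12\PP(S\le m)-\tfrac12\E m=0 .
\]

Now let $\xi=0$, with $\mu_t=\delta_0$ for $t\le2$ and $\mu_t=\delta_{S'}$
for $t>2$. Then $z=0$ and $J=0$, so this control is optimal. Along it
$\nabla g=\nabla h=0$. The adjoint processes of \cite{A} are built from
conditional expectations that are linear in these gradients, so $p=P=0$.
Therefore $H_t(z_t,u)=\rho(t)u/2$, and $\mu_t=\delta_0$ is not a maximizer
when $\rho(t)>0$.
\end{proof}

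\begin{remark}\label{exist}
The existence statement \cite[Theorem 3.1]{A} also needs a further
hypothesis. Take $d=1$, zero drift and diffusion, $z_0=0$, $G^x=G^y=1$,
$h=k=0$ and $g(z)=-\arctan x$. Then (A.1)--(A.6) hold, but
$J=-\E\arctan\xi_T$ does not attain its infimum $-\pi/2$.
\end{remark}

\section{A financial application}

In the model of \cite[Section 5]{A}, an action consists of a time to
maturity $u$ and a consumption rate $c\ge0$. The stock has linear
coefficients $b^y,\sigma^y$, while $\upsilon$, $\chi$ and $k$ vanish and
\[
\phi_t(u,c)=r^0_t-v_t(u)\Theta_t-c,\qquad
\psi_t(u,c)=(v_t(u),0),\qquad
G=\begin{pmatrix}1-K_1&-1\\-1&1-K_2\end{pmatrix}.
\]
Here $r^0$ is the short rate, $v$ the integrated volatility, $\Theta$ the
market price of risk, and $K_1,K_2$ are the transaction cost rates. The
negative entries of $G$ are allowed in Theorem \ref{main}.

Suppose that the costs satisfy (A.6), that $r^0,v,\Theta$ are adapted and
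continuous, that $|v|\le\bar v$ for a constant $\bar v$, and that
\[
\E\exp\Big(2\int_0^T\big(|r^0_t|+\bar v|\Theta_t|\big)\dd t\Big)<\infty .
\]
Then \eqref{R} holds for every control. By Theorem \ref{main}, any optimal
strategy maximizes the Hamiltonian and satisfies
\[
(1-K_1)p^x_t\ge p^y_t,\qquad(1-K_2)p^y_t\ge p^x_t,\qquad0\le t\le T .
\]
Stock is sold for bonds only when the first inequality is an equality, and
bonds are sold for stock only when the second is.

\begin{thebibliography}{99}

\bibitem{A} D. Andersson, A mixed relaxed singular maximum principle for
linear SDEs with random coefficients, arXiv:0812.0136 (2008).

\bibitem{B} S. Bahlali, A general necessary and sufficient optimality
conditions for singular control problems, arXiv:0801.4285 (2008).

\bibitem{BDM} S. Bahlali, B. Djehiche and B. Mezerdi, The relaxed
stochastic maximum principle in singular optimal control of diffusions,
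\emph{SIAM J. Control Optim.} 46 (2007), 427--444.

\bibitem{BM} S. Bahlali and B. Mezerdi, A general stochastic maximum
principle for singular control problems, \emph{Electron. J. Probab.} 10
(2005), 988--1004.

\bibitem{CH} A. Cadenillas and U. G. Haussmann, The stochastic maximum
principle for a singular control problem, \emph{Stochastics Stochastics
Rep.} 49 (1994), 211--237.

\bibitem{HLT} Y. Hu, G. Liu and S. Tang, Vector- and operator-valued
backward stochastic equations with finite-variation drivers and a maximum
principle for singular stochastic control in infinite dimensions,
arXiv:2610.01545 (2026).

\bibitem{KSS} B. Kerimkulov, D. \v{S}i\v{s}ka and {\L}. Szpruch, A modified
MSA for stochastic control problems, arXiv:2007.05209 (2020).

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward
stochastic differential equation, \emph{Systems Control Lett.} 14 (1990),
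55--61.

\bibitem{Peng} S. Peng, A general stochastic maximum principle for optimal
control problems, \emph{SIAM J. Control Optim.} 28 (1990), 966--979.

\bibitem{Ro} L. I. Rozonoer, L. S. Pontryagin's maximum principle in the
theory of optimal systems I, \emph{Automat. Remote Control} 20 (1959).

\end{thebibliography}
\end{document}
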